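# Efficient Crowd Vetting: Rejecting Quadratically Many Spoofed Robots with One Simultaneous Exchange

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how large a Sybil attack a team of $n$ computationally bounded robots can reject by sharing opinions. Suppose that every legitimate robot has at most $h$ undetectable malicious neighbors, and that adjacent legitimate robots share at least $h+\tau$ legitimate neighbors and at most $s$ spoofed ones, with $h$ and $\tau$ known. Suppose also that trust observations of quality $\varepsilon$ are independent and private, and that robots broadcast simultaneously. We give a polynomial-time algorithm, *ShortlistAndVet*, with which all legitimate robots separate their legitimate neighbors from their spoofed ones, with probability $1-\delta$, in
$$O\!\left(\frac{\log(n/\delta)}{\tau\varepsilon^2}+\frac{\log(2+h/\tau+s/\tau^2)}{\varepsilon^2}\right)$$
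rounds. For fixed $\varepsilon$, $h=O(\tau)$ and $\tau\ge\log(n/\delta)$, this is constant up to $s=O(\tau^2)$, whereas majority voting is limited to $s=O(\tau)$. Under the planted clique conjecture, the exponent 2 is optimal. For every $\alpha>0$ there are networks with $s\le\tau^{2+\alpha}$ on which polynomial-time protocols need $\Omega(\log n/\varepsilon^2)$ observations per link, the same order as robots that do not collaborate.

## I. Introduction

This paper studies how many fake identities a robot team can reject when it has little time to observe them and limited computing power. In a Sybil attack, a few physical adversaries transmit under many names. Wireless signatures give each robot noisy evidence about which names are fake [2]. If robots rely only on their own evidence, the team needs order $\log n$ rounds before all of them are correct. In tasks such as target tracking, the attack does its damage during this delay.

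Mallmann-Trenn, Cavorsi and Gil [1] showed that collaboration can make the delay constant. In their algorithm *FindSpoofedRobots*, each robot takes a majority vote among the neighbors that it provisionally trusts. The number of rounds is constant when the ratio of spoofed to legitimate robots is fixed.

However, the attacker chooses that ratio. After a constant number of noisy observations, a constant fraction of the spoofed robots still looks legitimate, and enough of them will win any vote. This raises the question of whether the linear limit belongs to majority voting or to collaboration itself.

We show that it belongs to majority voting, provided that adversaries must report before they learn what the legitimate robots observed. Legitimate robots make their mistakes independently, so they form a group that agrees on its own membership. A convex program can use this agreement to select a small panel of voters for each neighbor. The robot then vets the panel with its own observations.

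### A. Contributions

Our model is that of [1], with private observations and known bounds $h$ and $\tau$ (Section III).

1. We prove the round bound stated in the abstract for a polynomial-time algorithm with one simultaneous exchange of opinions (Theorem 1). The bound of [1] contains $\log(d_L/\tau)$, where the degree $d_L$ counts every spoofed neighbor. Ours replaces $d_L$ by $\tau+h+\sqrt s$. The observation laws may be unknown and may differ on every link.
2. Under the planted clique conjecture, we prove that no polynomial-time protocol improves the exponent, however interactive it is (Theorem 2). With $\tau^{2+\alpha}$ spoofed robots, efficient collaboration saves at most a constant factor of observations in the worst case.
3. We show that privacy cannot be dropped. If the adversary knows the observations in advance, a constant number of rounds tolerates only linearly many spoofed robots (Observation 1).

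## II. Related Work

The closest works are [1] and its extension to moving robots [3]. Both use majority votes, and both bounds grow with the logarithm of the ratio of all robots to legitimate ones. Opinions are propagated over directed graphs in [4]. In corruption detection [5], [6], agents audit their neighbors and a truthful majority is assumed.

On a complete graph, our problem resembles the semirandom planted clique problem of Feige and Kilian [7], with the legitimate robots as the clique. Semidefinite programs recover cliques of size about $n^{2/3}$ [8], [9], which corresponds to $s\approx\tau^{3/2}$. Buhai, Kothari and Steurer [10] reach $n^{1/2+\alpha}$ in time $n^{O(1/\alpha)}$. Sizes within logarithmic factors of $\sqrt n$ are reached in [11], [12], when the edges leaving the clique have one known probability.

Those works let the adversary see the random edges, which we do not. In exchange, we lose no logarithmic factor and allow unknown, unequal error probabilities. We also tolerate undetectable adversaries, and the legitimate robots need not form a clique.

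Several of our tools come from learning theory. Checking candidates against a little trusted data is the semi-verified approach of [8]. Christiano [13] used a log-determinant regularizer for online semidefinite prediction, and Awasthi et al. [14] related the limits of that problem to planted clique. Our analysis combines leave-one-out stability [15] with Gaussian PAC-Bayesian bounds [16]. The reduction uses a rejection kernel in the sense of [17]. Observation 1 plants a decoy group, in the spirit of [18].

## III. Problem Formulation

Robots $\{1,\dots,n\}$ communicate in synchronous rounds over an undirected graph. The neighborhood $\mathcal N_i$ of robot $i$ does not include $i$. Each robot knows only its own neighborhood.

The robots are partitioned into three unknown sets:

- the *legitimate* robots $L$;
- the *detectable* robots $S$, which are spoofed or spawn spoofed robots;
- the *hidden adversaries* $A_{hid}$, whose signals look legitimate.

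Robots outside $L$ are malicious. They may collude, lie about their links, and tell different neighbors different things. We write $l_{i,j}=|\mathcal N_i\cap\mathcal N_j\cap L|$ and $s_{i,j}=|\mathcal N_i\cap\mathcal N_j\cap S|$.

**Definition 1 ($(h,\tau,s)$-triangular).** Let $0\le h\le n$ and $1\le\tau\le n$ be integers. A network is *$(h,\tau,s)$-triangular* if every legitimate robot has at most $h$ hidden neighbors, and all adjacent $i,j\in L$ satisfy $l_{i,j}\ge h+\tau$ and $s_{i,j}\le s$.

This adapts the $\tau$-triangularity of [1], which subtracts only the hidden *common* neighbors of each pair. We count all hidden neighbors of $i$, because any of them can claim a link to $j$. On the other hand, we do not require a spoofed neighbor of $i$ to be observed by anyone else.

### A. Model of Threat Detection

In round $t$, a legitimate robot $i$ obtains an observation $X_j^t(i)\in[0,1]$ of each neighbor $j$.

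**Assumption 1 (Quality).** For some $\varepsilon\in(0,1/2)$, the mean of $X_j^t(i)$ is at least $1/2+\varepsilon$ if $j\notin S$, and at most $1/2-\varepsilon$ if $j\in S$.

**Assumption 2 (Independence).** The observations are independent over all $i,j,t$. They need not be identically distributed.

**Assumption 3 (Private observations and simultaneous broadcasts).** A malicious message may depend on the graph, the partition, the observation laws, the adversary's own randomness, and all messages of earlier rounds. It has no other access to the observations of legitimate robots.

Assumptions 1 and 2 and simultaneous broadcasting are taken from [1]. Privacy is additional, and we discuss it in Section V-D.

**Problem 1 (Finding the final trust vector).** Each $i\in L$ must output $v^*_{i,j}\in\{0,1\}$ for every $j\in\mathcal N_i$. The vector is *correct* if $v^*_{i,j}=1$ for $j\in L$ and $v^*_{i,j}=0$ for $j\in S$. We require all vectors to be correct with probability at least $1-\delta$, using polynomial computation and as few rounds as possible.

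## IV. Algorithm

Set
$$\theta=\frac{\tau}{100(h+\tau)},\qquad \mu=\frac{\tau}{100}.$$

Each robot $u$ forms two independent opinions, $a_{uj}$ and $b_{uj}$, of each neighbor $j$. The first opinions are used to select voters. The second opinions are the votes.

Robot $i$ sorts the pairs $\{u,j\}\subseteq\mathcal N_i$ according to the reports it receives. A pair belongs to $E^+$ if $a_{uj}=a_{ju}=1$. It belongs to $E^-$ if $a_{uj}=0$ or $a_{ju}=0$.

A symmetric matrix $Y$ indexed by $\mathcal N_i$ is *feasible* if it is positive definite, has unit diagonal, and has nonnegative entries. On feasible matrices define the concave function
$$F(Y)=\sum_{\{u,j\}\in E^+}\min(Y_{uj},2\theta)-\sum_{\{u,j\}\in E^-}Y_{uj}+\mu\ln\det Y. \tag{1}$$

**Algorithm 1: ShortlistAndVet at robot $i$**

*Input:* $h,\tau,r$. *Output:* trust vector $\mathbf v_i^*$.

1. Broadcast a fixed message for $2r$ rounds. For $j\in\mathcal N_i$, set $a_{ij}=1$ if $\sum_{t=1}^rX_j^t(i)\ge r/2$, and $a_{ij}=0$ otherwise. Define $b_{ij}$ likewise from rounds $r+1,\dots,2r$. Use the symbol "$-$" for non-neighbors.
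2. In round $2r+1$, broadcast both opinion vectors. Read missing entries, malformed entries and self-reports as "$-$".
3. From the first opinions alone, compute a feasible $Y$ with $F(Y)\ge\max F-\theta\mu$.
4. For each $j\in\mathcal N_i$, form the *shortlist*
$$\Sigma_j=\{k:\{j,k\}\in E^+,\ Y_{jk}\ge\theta\}.$$
5. Start with $T=\emptyset$ and repeat the following $n$ times. For each $j\in\mathcal N_i$, form the *panel* $C_j(T)=\Sigma_j\cup\{k\in T:a_{kj}\ne-\}$. Then add to $T$ all $j$ for which
$$|\{k\in C_j(T):b_{ik}=b_{kj}=1\}|>h+\theta|C_j(T)|+2\mu. \tag{2}$$
6. Output $v^*_{i,j}=1$ exactly for $j\in T$.

### A. Algorithm Intuition

The matrix $Y$ represents the neighbors as unit vectors. Mutual trust pulls two vectors together, and distrust pushes them toward orthogonality. The reward stops at $2\theta$, so hidden adversaries cannot offer a legitimate robot much for aligning with them.

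The main danger comes from the many spoofed robots that a legitimate robot $u$ trusts by mistake. If their vectors were fixed in advance, these independent mistakes would exert a net pull of order at most $\sqrt s$. The legitimate neighbors of $u$ can exert a pull of order $\tau$, which explains the threshold $s\approx\tau^2$.

The optimizer, however, could arrange the spoofed vectors to fit the mistakes of $u$. The log-determinant limits this. It prevents the solution from expanding much, in any direction, relative to a solution computed without $u$.

Some legitimate pairs will be missing from the shortlists. Line 5 repairs this by letting robots that are already trusted join the panels of their neighbors.

## V. Theoretical Analysis

### A. Trust Analysis

Let $\delta\in(0,1)$ and $\Lambda=\ln(2n^3/\delta)$, and define
$$r^*(s)=\left\lceil\frac1{2\varepsilon^2}\left(\frac\Lambda\mu\Big(1+\frac2\mu\Big)+\ln\Big(\frac6\theta+\frac{4s}{\mu^2}\Big)\right)\right\rceil. \tag{3}$$

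**Theorem 1.** *Under Assumptions 1–3, ShortlistAndVet uses $2r+1$ rounds and computation polynomial in $n$ and $r$. Moreover:*

*(a) If the network is $(h,\tau,s)$-triangular and $r\ge r^*(s)$, then with probability at least $1-\delta$ every legitimate robot outputs a correct trust vector.*

*(b) If every legitimate robot has at most $h$ hidden neighbors and $r\ge r^*(0)$, then with probability at least $1-\delta$ no legitimate robot trusts a detectable one. This holds for every graph and any number of spoofed robots.*

Since $\mu\ge1/100$, the quantity $2r^*(s)+1$ has the order stated in the abstract. By part (b), underestimating $s$ may cause legitimate robots to be rejected, but it does not let spoofed robots in.

The proof has two building blocks. For both, fix $i\in L$ in an $(h,\tau,s)$-triangular network. Write $L_i=L\cap\mathcal N_i$, and $l_u=l_{i,u}$ for $u\in L_i$.

**Lemma 1 (Few spoofed robots are shortlisted).** *Let $r\ge r^*(s)$ and $u\in L_i$. Under Assumptions 1–3, with probability at least $1-e^{-\Lambda}$,*
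$$A_u:=\sum_{j\in S\cap\mathcal N_i\cap\mathcal N_u}a_{uj}Y_{uj}\le6\theta l_u. \tag{4}$$
*In particular, $|\Sigma_u\cap S|\le6l_u$.*

The idea is to compare $Y$ with the optimum for $\mathcal N_i\setminus\{u\}$, which is independent of the opinions of $u$.

**Lemma 2 (Few legitimate robots are missed).** *Suppose that every $u\in L_i$ satisfies (4) and has $a_{uk}=0$ for at most $\theta l_u$ robots $k\in L_i$. Then every nonempty $U\subseteq L_i$ contains a robot $u$ with*
$$|(U\cap\mathcal N_u)\setminus\Sigma_u|\le58\theta l_u.$$

Here the idea is that, otherwise, tilting all vectors of $U$ toward a new common direction would increase $F$. We apply the lemma to the legitimate neighbors that are not yet trusted, and find that each repetition of line 5 accepts at least one of them. The proofs are in Appendix A.

### B. Example on the Complete Graph

Take $l$ legitimate robots and $h=l/2$ hidden adversaries on the complete graph, so that $\tau=l/2-2$. Fix $\varepsilon$ and $\delta\le1/2$, and let the observations be Bernoulli with means $1/2\pm\varepsilon$. The Baseline algorithm uses only a robot's own observations.

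| Required rounds | $s=10\,l$ | $s=l^2$ |
|---|---|---|
| Baseline [1], [2] | $\Theta(\log l)$ | $\Theta(\log l)$ |
| FindSpoofedRobots [1] | $O(1)$ | $\Theta(\log l)$ |
| ShortlistAndVet | $O(1)$ | $O(1)$ |

For the lower bound in the second row, note that a spoofed robot passes $r$ observations with probability at least $(1/2-\varepsilon)^r$. If $s=l^2$ and $r$ is a small multiple of $\log l$, then with high probability more than $2l$ spoofed robots pass, and they control the vote.

### C. Lower Bound for Polynomial-Time Algorithms

A clique of size $\Omega(\sqrt n)$ planted in the random graph $G(n,1/2)$ can be found in polynomial time [19]. We use the standard conjecture that polynomially smaller cliques cannot be detected (see [17]).

**Planted clique conjecture.** For every constant $\xi\in(0,1/2)$, no randomized polynomial-time algorithm distinguishes, with constant advantage, $G(n,1/2)$ from $G(n,1/2)$ with a clique planted on $\lceil n^{1/2-\xi}\rceil$ uniformly random vertices.

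**Theorem 2.** *Assume the planted clique conjecture. For every $\alpha>0$ there is $c>0$ such that the following holds for every fixed rational $\varepsilon\in(0,1/4]$. No polynomial-time protocol in which each robot observes each neighbor at most $c\ln n/\varepsilon^2$ times solves Problem 1 with $\delta=1/2$, under Assumptions 1–3, on all large $(0,\tau,s)$-triangular networks with $s\le n\le\tau^{2+\alpha}$. This holds even if the robots know the graph and may exchange polynomially many additional messages.*

The proof converts a planted clique instance into a network together with its observations. The spoofed robots simply run the protocol on fabricated observations, so the whole execution can be simulated without knowing the clique.

For $h=0$ and $\delta=1/2$, with $\tau$ a fixed power of $n$, the two theorems give a sharp change in the exponent of $s$. Up to $s=O(\tau^2)$, efficient robots need $O(1/\varepsilon^2)$ rounds. At $s=\tau^{2+\alpha}$, under the conjecture, they can need $\Omega(\log n/\varepsilon^2)$ rounds, an order that Baseline already achieves.

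### D. Necessity of Private Observations

**Observation 1.** *Consider the complete graph with $l\ge2$ legitimate robots, $s$ detectable robots, no hidden adversaries, and Bernoulli observations with means $1/2\pm\varepsilon$. Suppose that the adversary knows in advance the observations of one legitimate robot. If*
$$s\left(\frac{1-2\varepsilon}{1+2\varepsilon}\right)^r\ge8l,$$
*then every protocol with $r$ observations per neighbor fails with probability at least $1/3$ for some choice of $L$.*

Without privacy, therefore, order $\log(s/l)$ rounds are necessary for fixed $\varepsilon$, whatever the computing power. We do not know whether simultaneous broadcasting is also necessary.

## VI. Conclusion

With private observations and one simultaneous exchange, a sufficiently connected team can reject quadratically many spoofed robots in constant rounds and polynomial time. Under the planted clique conjecture, no efficient protocol achieves a larger exponent. Our constants are not optimized. It remains open whether the same bound holds when $h$ is unknown, or when adversaries hear the legitimate reports before sending their own.

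## Appendix

### A. Proofs

In the first three proofs we fix $i\in L$. Before round $2r+1$, legitimate messages carry no information. By Assumption 3, the malicious reports are therefore independent of all legitimate observations, and we condition on these reports.

The opinions of legitimate robots are then mutually independent. By Hoeffding's inequality, an opinion about a neighbor in $L\cup S$ is wrong with probability at most
$$\eta=e^{-2r\varepsilon^2}.$$
In an $(h,\tau,s)$-triangular network, $l_u\ge h+\tau$ for $u\in L_i$. Hence
$$h\le l_u,\qquad \mu\le\theta l_u,\qquad l_u-h\ge100\,\theta l_u. \tag{5}$$

The function $F$ has a unique maximizer. Indeed, it is strictly concave, the feasible set is bounded and convex, and $F$ tends to $-\infty$ at singular matrices. All entries of a feasible matrix lie in $[0,1]$.

**Proof of Lemma 1.** Let $F'$ be the function (1) for the index set $\mathcal N_i\setminus\{u\}$, and let $Z$ be its maximizer. The matrix $Z$ uses no report of $u$, so it is independent of $(a_{uj})_j$.

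Let $W$ be $Y$ with row and column $u$ removed, and let $y=(Y_{uj})_{j\ne u}$. Put
$$J=S\cap\mathcal N_i\cap\mathcal N_u,\qquad B=\sum_{j\in J}y_j,$$
so that $|J|\le s$. Let $\nu$ be the largest eigenvalue of $Z^{-1}W$.

*Step 1: stability.* We bound the contribution to (1) of the pairs containing $u$.

- Pairs with legitimate or hidden robots contribute at most $2\theta(l_u+h)\le4\theta l_u$.
- A pair with $j\in J$ contributes $-y_j$ if $a_{uj}=0$, and at most $y_j$ if $a_{uj}=1$. These pairs contribute at most $2A_u-B$ in total.
- A pair with $j\in S\setminus J$ is not in $E^+$, so it contributes at most zero.

The Schur complement formula gives $\det Y=(1-y^\top W^{-1}y)\det W$. Hence $\det Y\le\det W$ and $y^\top W^{-1}y<1$. Extending $Z$ by a diagonal entry 1 and zeros gives a feasible matrix of value $F'(Z)$. Therefore
$$F'(Z)-\theta\mu\le F(Y)\le F'(W)+4\theta l_u+2A_u-B.$$
By Lemma 4, $F'(W)\le F'(Z)-\mu(\nu/2-1)$. Since $\theta\le1$, we obtain
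$$\frac{\mu\nu}{8}\le\frac\mu2+\theta l_u+\frac{A_u}2-\frac B4. \tag{6}$$
Also, $W\preceq\nu Z$ implies $y^\top Z^{-1}y\le\nu\,y^\top W^{-1}y\le\nu$.

*Step 2: concentration.* Condition on $Z$ and apply Lemma 5 with $\beta=2/\mu$ and $\lambda=\Lambda/\mu$. By (3),
$$\eta e^{\lambda(1+\beta)}\le\frac1{4+4s/\mu^2}.$$
Lemma 5 holds for all vectors simultaneously, so it applies to $y$ even though $y$ depends on the opinions of $u$. With probability at least $1-e^{-\Lambda}$, it gives
$$A_u\le\frac B4+\frac\mu2+\frac{\mu\nu}8+\mu.$$
Substituting (6) yields $A_u\le4\mu+2\theta l_u\le6\theta l_u$. Every member of $\Sigma_u\cap S$ contributes at least $\theta$ to $A_u$, which proves the last claim. ∎

**Proof of Lemma 2.** Put $M=\sum_{u\in U}l_u$. Let $D$ be diagonal, with entries $\sqrt{1-\theta}$ on $U$ and 1 elsewhere. The matrix
$$\widetilde Y=DYD+\theta\,\mathbf 1_U\mathbf 1_U^\top$$
is feasible. We compare $F(\widetilde Y)$ with $F(Y)$.

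*The determinant.* We have $\det\widetilde Y\ge(1-\theta)^{|U|}\det Y$. The last term of (1) thus decreases by at most $2\theta\mu|U|\le2\theta^2M$.

*Pairs with one end in $U$.* Their entries are multiplied by $\sqrt{1-\theta}\in[1-\theta,1]$. A pair in $E^-$ loses nothing, and a pair in $E^+$ loses at most $\theta\min(Y_{uj},2\theta)$. By (4) and (5), the total loss is at most
$$\theta\sum_{u\in U}(4\theta l_u+A_u)\le10\theta^2M.$$

*Pairs inside $U$.* An entry $x$ becomes $x+\theta(1-x)$. At most $\theta M$ of these pairs lie in $E^-$, and each loses at most $\theta$. Pairs in $E^+$ lose nothing. Let $N$ count the pairs of $E^+$ inside $U$ with $x<\theta$. For these the new entry is at most $2\theta$, so each gains at least $\theta(1-\theta)\ge\theta/2$.

By line 3 and (5), $F(\widetilde Y)-F(Y)\le\theta\mu\le\theta^2M$. Hence $\theta N/2\le14\theta^2M$, that is, $N\le28\theta M$.

Every adjacent pair in $U$ lies in $E^+\cup E^-$. So at most $29\theta M$ adjacent pairs in $U$ are missing from the shortlists. Counting each at both ends gives
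$$\sum_{u\in U}|(U\cap\mathcal N_u)\setminus\Sigma_u|\le58\theta\sum_{u\in U}l_u,$$
and some $u\in U$ satisfies the claim. ∎

**Proof of Theorem 1.**

*Computation.* Only line 3 needs comment. We have $F(I)=0$ and $\max F\le n^2$. By concavity, mixing the maximizer with $I$ at weight $\sigma=\theta\mu/(2n^2)$ loses at most $\theta\mu/2$. We may therefore add the constraint $Y\succeq\sigma I$. On this set $F$ has a polynomially bounded Lipschitz constant. The ellipsoid method [20] maximizes it to within $\theta\mu/2$ in deterministic polynomial time.

*Part (b).* Consider an idealized version of line 5 that never adds a member of $S$. Let $T_0,\dots,T_n$ be its successive sets. They are determined by the first opinions, the malicious reports, the opinions $b_{ik}$ of robot $i$, and the votes $b_{ku}$ with $u\notin S$.

Fix $j\in S\cap\mathcal N_i$. We bound the three kinds of votes counted in (2).

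- Hidden adversaries supply at most $h$ votes.
- The detectable members of $C_j(T_p)$ form the set $\Sigma_j\cap S$, which is independent of the second opinions of legitimate robots. By Lemma 3, at most $\theta|\Sigma_j\cap S|+\mu$ of them have $b_{ik}=1$, except with probability $e^{-\Lambda}$.
- For each $p<n$, the set $C_j(T_p)\cap L$ is independent of $(b_{kj})_{k\in L_i}$, because $i\notin L_i$ and $j\in S$. By Lemma 3, at most $\theta|C_j(T_p)\cap L|+\mu$ of its members have $b_{kj}=1$, except with probability $e^{-\Lambda}$.

Outside these $n+1$ exceptional events, $j$ fails (2) for every $T_p$ with $p<n$. If this holds for all $j\in S\cap\mathcal N_i$, then by induction the actual process coincides with the idealized one. A union bound over $i$ and $j$ proves (b).

*Part (a).* For each $u\in L_i$ we require three further events:

1. Inequality (4) holds.
2. At most $\theta l_u$ robots $k\in L_i\cap\mathcal N_u$ have $a_{uk}=0$.
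3. At most $\theta l_u$ robots $k\in L_i\cap\mathcal N_u$ have $b_{ik}=0$ or $b_{ku}=0$.

Each fails with probability at most $e^{-\Lambda}$, by Lemmas 1 and 3 and by (5). Together with the events of part (b), there are at most $2n$ events for each ordered pair of robots. All of them hold with probability at least $1-2n^3e^{-\Lambda}=\delta'$, where $\delta'=1-\delta$. Assume that they do. Then $T$ never meets $S$.

Suppose that $U=L_i\setminus T$ is nonempty at the start of a repetition, and take $u\in U$ from Lemma 2. Its panel has size at most $l_u+h+6l_u\le8l_u$. The right side of (2) is thus at most $h+10\theta l_u$.

The panel contains all neighbors of $u$ in $L_i\cap T$, and all but $58\theta l_u$ of its neighbors in $U$. By event 3 and (5), the left side of (2) is at least
$$l_u-59\theta l_u\ge h+41\theta l_u.$$
So $u$ is added to $T$. After $n$ repetitions, $L_i\subseteq T$. ∎

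**Proof of Theorem 2.** By decreasing $\alpha$, we may take it rational. Set
$$\xi=\frac{\alpha}{7(2+\alpha)},\qquad c=\frac{\xi^2}{1200},\qquad p=\frac1{\lceil n^\xi\rceil},\qquad \tau=\left\lfloor\frac{n^{1/2-3\xi}}2\right\rfloor.$$
Since $(1/2-3\xi)(2+\alpha)=1+\alpha/14$, we have $n\le\tau^{2+\alpha}$ for large $n$. Suppose that a protocol as in the theorem exists, with $r\le c\ln n/\varepsilon^2$ observations per neighbor.

*Step 1: a random network.* Let $P$ and $Q$ be the laws of $2r$ independent Bernoulli variables with means $1/2+\varepsilon$ and $1/2-\varepsilon$, respectively. The *state* of a pair of robots is either "no link" or a string in $\{0,1\}^{2r}$. A string denotes a link and lists $r$ observations in each direction. Define two laws on states:

- $\mathbf P$ creates a link with probability $p$ and draws its string from $P$.
- $\mathbf Q$ creates a link with probability $1/2$ and draws its string from $Q$.

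Let $L$ be a uniformly random set of $k=\lceil n^{1/2-\xi}\rceil$ robots, and let all other robots be detectable. Independently, give pairs inside $L$ states from $\mathbf P$, and all other pairs states from $\mathbf Q$. Every robot runs the protocol on its own strings.

Conditioned on $L$ and the graph, this execution satisfies Assumptions 1–3. In particular, the malicious robots can generate their strings themselves.

Any two legitimate robots have $\mathrm{Bin}(k-2,p^2)$ legitimate common neighbors. By Chernoff's bound, all these numbers are at least $\tau$ with probability $1-o(1)$. The network is then $(0,\tau,n)$-triangular. So with probability at least $1/2-o(1)$, some robot trusts a subset of $L$ of size at least $\tau$, and no one else.

*Step 2: bounding likelihood ratios.* Under $P$, the quantity $\ln(P(x)/Q(x))$ is a sum of $2r$ independent terms $\pm w$, where
$$w=\ln\frac{1+2\varepsilon}{1-2\varepsilon}\le5\varepsilon.$$
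Its mean is $4r\varepsilon w\le20r\varepsilon^2\le(\xi/2)\ln n$. By Hoeffding's inequality,
$$P\big[P(x)/Q(x)>1/p\big]\le\exp\left(-\frac{(\xi\ln n)^2/4}{100\,r\varepsilon^2}\right)\le n^{-3}.$$

Obtain $\mathbf P'$ from $\mathbf P$ by changing every such string to "no link". The two laws differ by at most $n^{-3}$ in total variation.

Moreover, $\mathbf P'\le2\mathbf Q$ pointwise. For the retained strings this says $pP(x)\le Q(x)$, and for "no link" the right side equals 1. Hence $\mathbf R=2\mathbf Q-\mathbf P'$ is a probability law.

*Step 3: the reduction.* Given a graph $G_0$ on $n$ vertices, independently give its edges states from $\mathbf P'$ and its non-edges states from $\mathbf R$. For fixed $\varepsilon$ these laws have polynomial support, so they can be sampled in polynomial time with negligible error. Simulate all $n$ robots with parameters $(0,\tau,n)$, stopping at the protocol's time bound. Accept if some robot's trusted set is a clique of $G_0$ of size at least $\tau$.

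If $G_0\sim G(n,1/2)$, such a clique exists with probability $o(1)$.

Now let $G_0$ have a planted clique $L$. Pairs inside $L$ receive the law $\mathbf P'$. All other pairs independently receive $(\mathbf P'+\mathbf R)/2=\mathbf Q$. This is within total variation $1/n$ of Step 1, so we accept with probability at least $1/2-o(1)$. This contradicts the conjecture. ∎

**Proof of Observation 1.** Let $i$ be the robot whose observations are known. Take $L=\{i\}\cup K$, where $K$ is a uniformly random set of $l-1$ other robots. Here let $P$ and $Q$ be the laws of $r$ observations of a legitimate and a detectable robot. Then $Q\ge qP$ pointwise, where $q=((1-2\varepsilon)/(1+2\varepsilon))^r$.

The adversary marks each detectable robot with probability $qP(x)/Q(x)$, where $x$ is the string that $i$ observes for it. The marks are independent and have probability $q$. The string of a marked robot has law $P$. Since $sq\ge8l\ge16$, Chernoff's bound gives at least $l-1$ marks with probability at least $0.99$.

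In that case the adversary picks a uniformly random set $K'$ of $l-1$ marked robots. These run the protocol on observations fabricated as if $L$ were $\{i\}\cup K'$. The remaining detectable robots send fixed messages.

Condition on the union of $K$ and the marked set. The pair $(K,K')$ is then exchangeable and independent of the observations of $i$. Swapping the two sets leaves the law of the execution unchanged. So $i$ is as likely to trust exactly $K'$ as exactly $K$, and it fails with probability at least $0.99/2>1/3$. ∎

### B. Auxiliary Claims

Besides the usual Hoeffding and Chernoff bounds, we use the following two standard facts [21].

- A sum $W$ of independent Bernoulli variables satisfies $\mathbb P[W\ge x]\le(e\,\mathbb EW/x)^x$ for $x>0$.
- For probability laws $\rho,\pi$ and a $\rho$-integrable function $\Phi$,
$$\mathbb E_\rho\Phi\le\mathrm{KL}(\rho\|\pi)+\ln\mathbb E_\pi e^\Phi. \tag{7}$$

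**Lemma 3.** *Let $r\ge r^*(0)$ and $\eta=e^{-2r\varepsilon^2}$. A sum of $m$ independent Bernoulli variables with means at most $2\eta$ exceeds $\max(\theta m,\mu)$ with probability at most $e^{-\Lambda}$.*

*Proof.* By (3), $2e\eta/\theta\le e^{-\Lambda/\mu}$. For $x=\max(\theta m,\mu)$, the probability is at most $(2e\eta m/x)^x\le(2e\eta/\theta)^\mu\le e^{-\Lambda}$. ∎

**Lemma 4.** *Let $Z$ maximize $f=g+\mu\ln\det$ over a convex set of positive definite matrices, where $g$ is concave. Let $W$ lie in the set, and let $\nu$ be the largest eigenvalue of $Z^{-1}W$. Then $f(W)\le f(Z)-\mu(\nu/2-1)$.*

*Proof.* Let $\nu_1,\nu_2,\dots$ be the eigenvalues of $Z^{-1}W$, which are positive. For $x\in(0,1]$, optimality and concavity give
$$0\ge f\big(Z+x(W-Z)\big)-f(Z)\ge x\big(g(W)-g(Z)\big)+\mu\sum_k\ln\big(1+x(\nu_k-1)\big).$$
Dividing by $x$ and letting $x\to0$ yields $g(W)-g(Z)\le-\mu\sum_k(\nu_k-1)$. Therefore
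$$f(W)-f(Z)\le-\mu\sum_k(\nu_k-1-\ln\nu_k).$$
Every summand is nonnegative, and $\nu-1-\ln\nu\ge\nu/2-1$. ∎

**Lemma 5.** *Let $Z$ be a fixed positive definite matrix with unit diagonal, and let $J$ be a set of at most $s$ of its indices. Let $(a_j)_{j\in J}$ be independent Bernoulli variables with means $q_j\le\eta$, and let $\lambda,\beta>0$. With probability at least $1-e^{-\Lambda}$, every vector $y$ with entries in $[0,1]$ satisfies*
$$\sum_{j\in J}a_jy_j\le\eta e^{\lambda(1+\beta)}\Big(\sum_{j\in J}y_j+\beta s\Big)+\frac{y^\top Z^{-1}y}{4\beta}+\frac\Lambda\lambda.$$

*Proof.* For a real vector $z$, put
$$\Phi(z)=\sum_{j\in J}\big(\lambda a_jz_j-q_j(e^{\lambda z_j}-1)\big).$$
Since $1+x\le e^x$, the expectation of $e^{\Phi(z)}$ over the $a_j$ is at most 1 for each $z$.

Let $\pi$ be the centered Gaussian law with covariance $(2\beta/\lambda)Z$. By Tonelli's theorem and Markov's inequality, $\mathbb E_\pi e^\Phi\le e^\Lambda$ with probability at least $1-e^{-\Lambda}$. This event does not involve $y$.

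On this event, apply (7) with $\rho$ equal to $\pi$ shifted by $y$. We have
$$\mathrm{KL}(\rho\|\pi)=\frac{\lambda\,y^\top Z^{-1}y}{4\beta},\qquad \mathbb E_\rho e^{\lambda z_j}=e^{\lambda(y_j+\beta)}.$$
Consequently,
$$\lambda\sum_{j\in J}a_jy_j\le\sum_{j\in J}q_j\big(e^{\lambda(y_j+\beta)}-1\big)+\frac{\lambda\,y^\top Z^{-1}y}{4\beta}+\Lambda.$$
Use $e^x-1\le xe^x$ for $0\le x\le\lambda(1+\beta)$, and divide by $\lambda$. ∎
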